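# ConvNets Hessian Bounds: A Short Proof Through a Single Logit

Claude

*Autonomous unpublished manuscript*

Abstract—**The norm of the Hessian controls how quickly the local loss landscape settles as the sample grows. Meshkov, Kiselev and Grabovoy bounded the outer-product Hessian of 1D and 2D convolutional networks by writing it as a product of five matrices. We give a short, self-contained proof of both theorems. The Hessian is a covariance matrix, so it suffices to differentiate one logit. A derivative of that logit is a forward pass with one kernel replaced, and a forward pass is bounded by the Cauchy–Schwarz inequality. The argument needs no Toeplitz or Kronecker structure and never counts how often a weight is shared. It also gives stronger estimates: the size of the feature maps drops out, and the exponential rate in the depth is optimal.**

## I. Introduction

The curvature of the loss near a minimum governs how much the landscape moves when an object joins the sample. This was studied for fully connected networks in [2] and for convolutional networks in [1]. The main result of [1] bounds the outer-product Hessian $\mathbf H_O$ of a network with $L+1$ layers. It has a 1D and a 2D form [1, Theorems 1 and 2]:

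$$\|\mathbf H_O\|\leqslant \sqrt2\,\|\mathbf x\|^2d^2(L+1)(C^2w^2kd)^L, \tag{1}$$

$$\|\mathbf H_O\|\leqslant \sqrt2\,\|\mathbf x\|^2q^2(L+1)(C^2k^2w^2mn)^L,\qquad q^2=C^2k^2mn. \tag{2}$$

Here $C$, $k$ and $w$ bound the numbers of channels, the kernel sides and the weights. The feature maps have size at most $d$ or $m\times n$.

The proof in [1] treats each layer as a dense matrix and differentiates with respect to that matrix. It then restores weight sharing through the derivative of the matrix with respect to the kernel. This last derivative is estimated separately in each dimension.

We work with one output coordinate at a time. A single neuron uses each weight at most once, so weight sharing never enters the calculation.

This paper makes three contributions:

- We prove (1) and (2) by one elementary argument that relies on no earlier estimate. The complete proof is Appendices A–C.
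- We remove the factors $\sqrt2d^2$ and $\sqrt2q^2$ and lower the base of the exponential to its optimal value.
- We obtain the estimates for poolings and for a fully connected head from the same lemma.

## II. Related Work

**Neural Network Loss Landscapes.** Papers [1], [2] relate the convergence of the landscape to the Hessian norm. Later work measures this convergence on average over a distribution of parameters [3] or in the leading eigenspace of the Hessian [4]. The only earlier proof of (1) and (2) known to us is the one in [1].

**Analyzing the Hessian Matrix.** The factorization in [1] builds on the Toeplitz framework of [5]. Kronecker products also underlie the recent estimates for linear networks in [6]. We use two other known facts. The outer-product Hessian of the cross-entropy is a covariance of logit gradients [7, Appendix A]. A ReLU network with a fixed activation pattern is linear in the weights of each layer [8].

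**Norm bounds across layers.** Long and Sedghi [9] bound the sensitivity of a convolutional network to its kernels by changing one layer at a time. Béthune et al. [10] bound parameter gradients by propagating spectral norms forward and backward, using the bilinearity of each layer. Neuron-by-neuron bounds are classical in learning theory [11], and [12, Lemma 3] uses them for a Lipschitz estimate in the maximum norm. Galanti et al. [13] bound Rademacher complexity through filter norms and the number of inputs of a neuron, regardless of weight sharing. These works are the closest to ours in method. Our contribution is to combine the neuron-by-neuron viewpoint with the covariance form, which leaves only a forward estimate to prove.

## III. Preliminaries

### A. General notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or flattened kernel, and for the spectral norm of a matrix. The largest absolute entry of a vector is $\|\cdot\|_\infty$.

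The network has parameters $\boldsymbol\theta=(\mathbf W^{(1)},\dots,\mathbf W^{(L+1)})$ and, as in [1], no biases. It maps an input $\mathbf x$ to logits $\mathbf z=(z_1,\dots,z_K)$, which are all the outputs of the last layer. The loss $\ell$ is the cross-entropy, and $\boldsymbol\pi=\operatorname{softmax}(\mathbf z)$.

### B. Outer-product Hessian

Let $J$ be the Jacobian with rows $(\nabla_{\boldsymbol\theta}z_c)^\intercal$. The matrix in (1) and (2) is

$$\mathbf H_O=J^\intercal\big(\operatorname{diag}(\boldsymbol\pi)-\boldsymbol\pi\boldsymbol\pi^\intercal\big)J .$$

### C. Approximation of the loss

This subsection is needed only for the corollaries. Paper [1] expands the empirical losses to second order at a common minimum $\boldsymbol\theta^*$ and keeps only the outer-product part of the Hessian. For the first $s$ objects this gives the model

$$\tilde{\mathcal L}_s=\frac1s\sum_{i=1}^s\tilde\ell_i,\qquad \tilde\ell_i(\boldsymbol\theta)=\ell_i(\boldsymbol\theta^*)+\tfrac12(\boldsymbol\theta-\boldsymbol\theta^*)^\intercal\mathbf H_{O,i}(\boldsymbol\theta^*)(\boldsymbol\theta-\boldsymbol\theta^*).$$

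Suppose that $\|\boldsymbol\theta-\boldsymbol\theta^*\|\leqslant R$, and that $\ell_i(\boldsymbol\theta^*)\leqslant W_\ell$ and $\|\mathbf H_{O,i}(\boldsymbol\theta^*)\|\leqslant B$ for all $i$. Every $\tilde\ell_i(\boldsymbol\theta)$ then lies in $[0,W_\ell+R^2B/2]$, so

$$\big|\tilde{\mathcal L}_{s+1}(\boldsymbol\theta)-\tilde{\mathcal L}_s(\boldsymbol\theta)\big|=\frac{\big|\tilde\ell_{s+1}(\boldsymbol\theta)-\tilde{\mathcal L}_s(\boldsymbol\theta)\big|}{s+1}\leqslant\frac{W_\ell+R^2B/2}{s+1}. \tag{3}$$

## IV. Matrix-Product Network Representation

Let $\mathbf T^{(p)}$ be the matrix of layer $p$. The ReLU after it acts as a diagonal matrix $\mathbf\Lambda^{(p)}$ of zeros and ones, which we call a gate. Thus

$$\mathbf z=\mathbf T^{(L+1)}\mathbf\Lambda^{(L)}\mathbf T^{(L)}\cdots\mathbf\Lambda^{(1)}\mathbf T^{(1)}\mathbf x. \tag{4}$$

As in [1], derivatives are taken with the gates held fixed. This is the chain rule with the convention $\operatorname{ReLU}'(0)=0$.

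We use only two properties of the layers.

- **(a)** Each row of $\mathbf T^{(p)}$ holds at most $N_p$ coordinates of $\mathbf W^{(p)}$, each once and in a fixed position. Its other entries are zero.
- **(b)** Each gate satisfies $\|\mathbf\Lambda^{(p)}\mathbf u\|_\infty\leqslant\|\mathbf u\|_\infty$ for all $\mathbf u$.

Convolutions satisfy (a), since each output is the inner product of one filter with one patch. Dense layers satisfy it too. Property (b) holds for ReLU, for the identity, and for max and average pooling.

### A. Hessian Structure

The first lemma reduces the Hessian to a single logit, and the second estimates that logit's gradient. They are proved in Appendices A and B.

**Lemma 1.** *For any network,* $\|\mathbf H_O\|\leqslant\max_c\|\nabla_{\boldsymbol\theta}z_c\|^2$.

**Lemma 2.** *Let the network* (4) *satisfy* (a) *and* (b)*, and let every row of $\mathbf T^{(p)}$ have Euclidean norm at most $\beta_p$. Then*

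$$\|\mathbf H_O\|\leqslant\|\mathbf x\|^2\,N_2\cdots N_{L+1}\sum_{r=1}^{L+1}\prod_{p\ne r}\beta_p^2 .$$

## V. Convolutions

In this section the convolutions have stride 1 and no padding, and each activation is ReLU or the identity. As in [1], the numbers of channels $C_0,\dots,C_{L+1}$ are at most $C$, all kernel sides are at most $k$, and all weights are at most $w$ in absolute value. Both theorems are proved in Appendix C.

### A. 1D convolution

**Theorem 1.** *Consider a network of $L+1$ one-dimensional convolutions whose outputs have length at most $d$. Then*

$$\|\mathbf H_O\|\leqslant\|\mathbf x\|^2(L+1)\big(C^2w^2k\min\{k,d\}\big)^L .$$

*In particular,* (1) *holds.*

**Corollary 1.** *Let Theorem 1 apply at $\boldsymbol\theta^*$. Suppose that $\|\boldsymbol\theta-\boldsymbol\theta^*\|\leqslant R$, and that $\ell_i(\boldsymbol\theta^*)\leqslant W_\ell$ and $\|\mathbf x_i\|\leqslant W_x$ for all $i$. Then* (3) *holds with $B=W_x^2(L+1)(C^2w^2k\min\{k,d\})^L$.*

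### B. 2D convolution

**Theorem 2.** *Consider a network of $L+1$ two-dimensional convolutions whose outputs have size at most $m\times n$. Then*

$$\|\mathbf H_O\|\leqslant\|\mathbf x\|^2(L+1)\big(C^2w^2k^2\min\{k^2,mn\}\big)^L .$$

*In particular,* (2) *holds.*

**Corollary 2.** *Let Theorem 2 apply at $\boldsymbol\theta^*$, with $R$, $W_\ell$, $W_x$ as in Corollary 1. Then* (3) *holds with $B=W_x^2(L+1)(C^2w^2k^2\min\{k^2,mn\})^L$.*

### C. Poolings

To ease comparison with [1], we state the next two lemmas in terms of $a=C^2k^2w^2mn$. Their proofs are in Appendices D and E.

**Lemma 3.** *In the network of Theorem 2, replace the activation after layer $l\leqslant L$ by max or average pooling over disjoint $k_{\rm pool}\times k_{\rm pool}$ windows. Then*

$$\|\mathbf H_O\|\leqslant\|\mathbf x\|^2(L+1)\,k_{\rm pool}^{-2(L-l+1)}a^L .$$

The bound in [1, Lemmas 3 and 4] is larger by the factor $\sqrt2q^2/k_{\rm pool}^2$, which exceeds 1 because $k_{\rm pool}^2\leqslant mn$.

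### D. Fully connected head

**Lemma 4.** *Append to the network of Theorem 2 a head of $P\geqslant1$ dense layers, each preceded by ReLU. Let each have at most $h$ inputs and weights at most $\tilde w$ in absolute value, and put $b=h^2\tilde w^2$. Then*

$$\|\mathbf H_O\|\leqslant\|\mathbf x\|^2\big((L+1)a^Lb^P+Pa^{L+1}b^{P-1}\big).$$

For $b>0$ the bracket equals $a^Lb^P(L+1+Pa/b)$. The statement of [1, Lemma 5] has $b/a$ in place of $a/b$. This appears to be a misprint, since the intermediate estimates there give $a/b$. The printed bound vanishes for $P=1$ and $\tilde w=0$, although $\mathbf H_O\neq0$ in that case if $K\geqslant2$ and the head receives a nonzero input.

## VI. An Exact Example

We test the theorems on a network whose Hessian can be computed by hand. Let the dimension be $D\in\{1,2\}$, let $C\geqslant2$, and put $N=Ck^D$. All kernels have side $k$ and all weights equal $w>0$. The input and the hidden layers have $C$ channels, and the output has two. The input consists of ones and has side $(L+1)(k-1)+1$. Hence there are exactly two logits, and $\|\mathbf x\|^2\leqslant(L+1)^DN$.

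The logits are equal, so $\boldsymbol\pi=(\frac12,\frac12)$ and $\mathbf H_O=\frac14\mathbf g\mathbf g^\intercal$, where $\mathbf g=\nabla_{\boldsymbol\theta}z_1-\nabla_{\boldsymbol\theta}z_2$. The derivatives with respect to the hidden kernels cancel in $\mathbf g$. Each of its remaining $2N$ entries equals $\pm(Nw)^L$. Therefore

$$\|\mathbf H_O\|=\frac N2(Nw)^{2L}\geqslant\frac{\|\mathbf x\|^2(Nw)^{2L}}{2(L+1)^D}.$$

For this network Theorems 1 and 2 give $\|\mathbf x\|^2(L+1)(Nw)^{2L}$. So the base $(Nw)^2$ cannot be lowered.

## VII. Discussion

The table compares the two proofs. The matrices $\mathbf Q$, $\mathbf F$ and $\mathbf A$ are those of [1].

| Step in [1] | In this paper |
|---|---|
| Derive $\mathbf H_O=\mathbf Q^\intercal\mathbf F^\intercal\mathbf A\mathbf F\mathbf Q$ by vectorization and Kronecker identities | Not needed |
| Import $\lVert\mathbf A\rVert\leqslant\sqrt2$ from [2] | A variance is at most the largest square |
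| Bound the forward and backward products stacked in $\mathbf F$ | One forward estimate |
| Bound the spectral norm of $\mathbf T^{(p)}$ in 1D and in 2D | Cauchy–Schwarz on one row |
| Describe and bound $\mathbf Q^{(p)}=\partial\mathbf T^{(p)}/\partial\mathbf W^{(p)}$ in 1D (using [5]) and in 2D | Not needed |

One could also avoid Kronecker products by following [9], [10] and propagating Euclidean norms of whole feature maps. That route still needs the norm of a convolution as an operator on its input and on its kernel. These norms involve a sum over all output positions, and hence a count of how often weights or pixels are reused. Lemma 1 takes a maximum over the outputs, which removes both this step and the prefactor it produces.

The theorems do not depend on the convention at the kink of ReLU: they also hold for the classical Jacobian wherever it exists. Indeed, fix a direction $\mathbf V$ in one kernel. There are finitely many choices of gates, so one choice occurs at $\boldsymbol\theta+t_j\mathbf V$ for a sequence $t_j\downarrow0$. By continuity, (4) with these gates agrees with the network at $\boldsymbol\theta$ too. The two derivatives along $\mathbf V$ therefore coincide, and Appendix B bounds this derivative for every choice of gates.

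As in [1], the estimates concern $\mathbf H_O$ rather than the full Hessian, and the corollaries concern the quadratic model of the loss. The example shows that the exponential rate is optimal in the worst case. It does not settle the polynomial factor in $L$ or describe trained networks.

## VIII. Conclusion

The Hessian bounds of [1] follow from a variance estimate and one forward estimate for a logit. The same argument covers 1D and 2D convolutions, poolings and dense heads. Apart from the depth and the input norm, the resulting bound depends only on the number of inputs of each neuron and the norm of its filter.

## Appendix A. Proof of Lemma 1

*Proof.* For a unit vector $\mathbf v$, put $t_c=\langle\nabla_{\boldsymbol\theta}z_c,\mathbf v\rangle$. Then $\mathbf v^\intercal\mathbf H_O\mathbf v$ is the variance of $t_c$ under $\boldsymbol\pi$, so

$$0\leqslant\mathbf v^\intercal\mathbf H_O\mathbf v=\sum_c\pi_ct_c^2-\Big(\sum_c\pi_ct_c\Big)^2\leqslant\max_ct_c^2\leqslant\max_c\|\nabla_{\boldsymbol\theta}z_c\|^2 .$$

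Since $\mathbf H_O$ is symmetric, this bounds its norm. □

## Appendix B. Proof of Lemma 2

*Proof.* Fix the gates. The Cauchy–Schwarz inequality, applied to one row, gives

$$\|\mathbf T^{(1)}\mathbf x\|_\infty\leqslant\beta_1\|\mathbf x\|,\qquad\|\mathbf T^{(p)}\mathbf u\|_\infty\leqslant\beta_p\sqrt{N_p}\,\|\mathbf u\|_\infty .$$

By (4) and (b), for any kernels with row norms at most $\beta_1,\dots,\beta_{L+1}$, every logit satisfies

$$z_c^2\leqslant\|\mathbf x\|^2\,N_2\cdots N_{L+1}\,\beta_1^2\cdots\beta_{L+1}^2 . \tag{5}$$

The logit $z_c$ in (4) is linear in $\mathbf W^{(r)}$. Its derivative along a kernel $\mathbf V$ is therefore its value with $\mathbf V$ in place of $\mathbf W^{(r)}$. If $\|\mathbf V\|=1$, the rows of the new layer have norm at most 1 by (a), so (5) applies with $\beta_r=1$. Maximizing over $\mathbf V$ gives

$$\|\nabla_{\mathbf W^{(r)}}z_c\|^2\leqslant\|\mathbf x\|^2\,N_2\cdots N_{L+1}\prod_{p\neq r}\beta_p^2 .$$

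Sum over $r$ and apply Lemma 1. □

## Appendix C. Proof of Theorems 1 and 2

*Proof.* Put $(\kappa,S)=(k,d)$ in 1D and $(\kappa,S)=(k^2,mn)$ in 2D. A filter has at most $C\kappa$ weights, so we may take $\beta_p^2=C\kappa w^2$. For $p\geqslant2$ the input of layer $p$ has at most $CS$ entries, so we may take $N_p=C\min\{\kappa,S\}$. Lemma 2 gives

$$\|\mathbf H_O\|\leqslant\|\mathbf x\|^2(L+1)\big(C^2w^2\kappa\min\{\kappa,S\}\big)^L .$$

This implies (1) and (2), because $\min\{\kappa,S\}\leqslant S$ and $d,q\geqslant1$. □

## Appendix D. Proof of Lemma 3

*Proof.* After the pooling, each feature map has at most $mn/k_{\rm pool}^2$ positions. Apply Lemma 2 with $\beta_p^2=Ck^2w^2$, taking $N_p=Cmn$ for $2\leqslant p\leqslant l$ and $N_p=Cmn/k_{\rm pool}^2$ for the $L-l+1$ layers with $p>l$. □

## Appendix E. Proof of Lemma 4

*Proof.* Apply Lemma 2 to all $L+P+1$ layers. In the convolutions take $\beta_p^2=Ck^2w^2$ and, for $p\geqslant2$, $N_p=Cmn$. In the head take $\beta_p^2=h\tilde w^2$, with $N_{L+2}=\min\{h,Cmn\}$ and $N_p=h$ for $p>L+2$.

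Since $N_{L+2}\leqslant h$, each of the $L+1$ terms with $r\leqslant L+1$ is at most $\|\mathbf x\|^2a^Lb^P$. Since $N_{L+2}\leqslant Cmn$, each of the other $P$ terms is at most $\|\mathbf x\|^2a^{L+1}b^{P-1}$. □
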